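# Monotonicity under commitment: limits of stochastic contention resolution schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic probing, the state of an element can be learned only by committing to it. Adamczyk (2015) defined contention resolution schemes for this model and gave a $(b,\frac1{1+bk})$-balanced one for $k$ transversal matroids. We ask how good such schemes can be.

The rounding theorem of Chekuri, Vondrák and Zenklusen assumes monotonicity in the set of active elements. We show that under commitment this rules out constant balance, already for bipartite matchings. For fixed $k\ge2$ and $b$, with $k$ inner transversal matroids of rank $r$ and no outer constraint, the best worst-case balance of a monotone scheme lies between $\Omega(r^{-1+1/k})$ and $\tilde O(r^{-1+2/(k+1)})$.

We then consider a weaker correlation property, which still suffices for non-negative submodular objectives. For $k\ge2$ arbitrary inner matroids and no outer constraint, the best worst-case balance with this property is exactly $(1-\mathrm e^{-bk})/(bk)$. Finally, the standard LP for stochastic $k$-set packing has gap exactly $k/(1-\mathrm e^{-k})$ against strategies that never risk an overflow.

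## 1 Introduction

Gupta and Nagarajan [11] proposed stochastic probing as a common model for stochastic matching and posted pricing. They rounded its relaxation with the contention resolution (CR) schemes of Chekuri et al. [9]. Monotone submodular objectives were treated in [2]. Adamczyk [1] went on to non-monotone objectives, using CR schemes that are themselves probing strategies. For $k$ transversal matroids he obtained balance $1/(1+bk)$ and a ratio of $1/(k+\Theta(\sqrt k))$.

Later schemes for arbitrary matroids do not rely on monotonicity. At $b=1$, Adamczyk and Włodarczyk [3] reach $1/(k+1)$. MacRury, Nuti and Vondrák [15] reach $(1-\mathrm e^{-k})/k$ and ask whether this is tight. For graph and hypergraph matchings, unrestricted schemes can beat that value [13, 14].

The impossibility bounds we know of are constants for fixed $k$. The integrality gap gives $1/(k-1)$ when $k-1$ is a prime power [8]. Bruggmann and Zenklusen [6] show that about $0.476$ is optimal for monotone offline schemes on bipartite matchings. Neither bound uses commitment, on which our bounds for schemes are based.

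#### The probing model

Each element $e$ of a finite set $E$ is *active* independently with probability $p_e$. A strategy probes elements adaptively, and every probed active element joins the solution $S$. The probed set must stay in a down-closed family $\mathcal I^{out}$. An element $e$ may be probed only if $S+e$ lies in a down-closed family $\mathcal I^{in}$. In this paper the two families are intersections of *outer* and *inner* matroids.

Let $\mathcal P(\cdot)$ denote the convex hull of a family, let $p\cdot x$ be the coordinatewise product, and put
$$\mathcal P=\{x\in[0,1]^E:\ x\in\mathcal P(\mathcal I^{out}),\ p\cdot x\in\mathcal P(\mathcal I^{in})\}.$$
The random set $R(x)$ contains each $e$ independently with probability $x_e$. For a submodular $f\ge0$, let $F(z)=\mathbb E f(R(z))$, and let $f^+(z)$ be the largest expected value of $f$ on a random set with marginals at most $z$. No strategy has value above $\max_{x\in\mathcal P}f^+(p\cdot x)$ [1, Lemma 5].

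#### Contention resolution schemes

**Definition 1.** Let $b\in(0,1]$. A *$(b,c)$-balanced scheme* assigns to each $x\in b\mathcal P$ and $A\subseteq E$ a randomized strategy that probes only elements of $A$. On input $A=R(x)$ it must satisfy $\mathbb P[e\in S]\ge c\,p_ex_e$ for all $e$.

Write $T$ for the set of active elements of $R(x)$, and let $y_e(U)=\mathbb P[e\in S\mid T=U]$.

**Definition 2.** A scheme is *monotone* if, for every $x$, we have $y_e(U)\ge y_e(U')$ whenever $e\in U\subseteq U'$ and both values are defined. It is *weakly monotone* if, for every $x$, every $e$ and every non-increasing set function $\psi$,
$$\mathbb E[\mathbf 1_{e\in S}\,\psi(T-e)]\ \ge\ \mathbb P[e\in S]\cdot\mathbb E[\psi(T-e)].$$

Monotone schemes are weakly monotone by the FKG inequality. The definition in [1] asks instead for monotonicity in the input $A$, averaged over the states of the elements. However, Lemma 8 of [1] applies the theorem of [9] to the set $T$, which requires monotonicity as in Definition 2. Section 2 shows that the condition on $A$ does not suffice for that lemma, so we replace it by the two conditions above.

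#### Stochastic $k$-set packing

Each column $e$ has a random profit $v_e\ge0$ and a random size vector in $\{0,1\}^d$. Different columns are independent. The set $C_e$ of rows in which $e$ can have size 1 has at most $k$ members, and row $j$ has a positive integer capacity $\kappa_j$. A column may be probed only if no row of $C_e$ is full.

Let $p_e^j$ be the expected size of $e$ in row $j$. The LP of Bansal et al. [4] maximizes $\sum_e\mathbb E[v_e]x_e$ subject to $\sum_ep_e^jx_e\le\kappa_j$ and $0\le x_e\le1$.

### 1.1 Our contributions at a high level

All our lower bounds hold for strategies with unlimited running time. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in Theorem 1 and its proof depend only on $k$.

#### 1.1.1 Monotone schemes lose a polynomial factor

**Theorem 1.** *Let $k\ge2$ and $b\in(0,1]$, and consider problems with no outer constraint.*

*(a) For every $r\ge2$ there is a problem with $k$ inner partition matroids of rank $r$ on which every monotone $(b,c)$-balanced scheme has*
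$$c=O\left(\Big(\frac{\log^3r}{br}\Big)^{1-\frac2{k+1}}\right).$$

*(b) Every problem with $k$ inner transversal matroids of rank at most $r$ has a monotone scheme with $c=\Omega(r^{-1+1/k})$.*

*(c) For $b=1$, the order of magnitude in (b) is optimal among schemes that at $x=\mathbf 1$ are mixtures of deterministic monotone strategies. The scheme in (b) is of this kind.*

Thus, out of about $r$ active elements, the best monotone scheme keeps $r^{\Theta(1/k)}$ in the worst case. For bipartite matchings, commitment lowers the best monotone balance from $0.476$ to $\tilde O(r^{-1/3})$. We do not close the gap between the exponents in (a) and (b) for general randomized schemes.

Monotone *online* schemes with constant balance do exist for these constraints [10]. An online scheme, however, is told the state of an element that it rejects. A probing strategy can only replace that state by a private coin. It is then monotone in a surrogate of $T$, which does not make it monotone in $T$.

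#### 1.1.2 The best weakly monotone scheme

Weak monotonicity is enough for submodular rounding (Lemma 5), and its limit can be found exactly. Let $\gamma(t)=(1-\mathrm e^{-t})/t$.

**Theorem 2.** *Let $b\in(0,1]$.*

*(a) For every $k\ge2$ and $\varepsilon>0$ there is a problem with $k$ inner partition matroids and no outer constraint on which every weakly monotone $(b,c)$-balanced scheme has $c\le\gamma(bk)+\varepsilon$.*

*(b) Every problem with $k\ge1$ arbitrary matroids in total, inner or outer, has a weakly monotone $(b,\gamma(bk))$-balanced scheme.*

So for inner matroids the balance $1/(1+bk)$ of [1] can be raised to $\gamma(bk)$, and no further within this class. In particular, the constant of [15] is tight for weakly monotone probing schemes, for every $k\ge2$. We do not claim that (b) is optimal when outer matroids are present.

**Corollary 3.** *With $k$ matroids in total and a submodular $f\ge0$, some strategy has value at least $\big((k+1)^{-1-1/k}-o(1)\big)\max_{x\in\mathcal P}f^+(p\cdot x)$.*

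The constant is $0.192$ for $k=2$, against $0.15$ in [1]. As $k$ grows it is $1/(k+\ln k+O(1))$. Section 2 also shows that multiplying the worst-case relaxation factor by the worst-case balance of a weakly monotone scheme cannot give more than $1/(k+\frac12\ln k)$.

**Stochastic $k$-set packing.** The LP is rounded with loss $k+1$ in [1, 3]. Appendix B gives the exact loss.

**Theorem 4.** *For every $k\ge1$, the supremum of the ratio between the LP value and the value of the best strategy is $k/(1-\mathrm e^{-k})$.*

## 2 Optimization via weakly monotone schemes

#### Monotonicity in the input is not enough

Take two elements with $p_e=\frac12$ and no constraints. At $x=(1,1)$, choose one element uniformly and probe it, or simulate the probe if it is not in $A$. After a success, probe the other element if it is in $A$. At any other $x$, probe all of $A\cap\mathrm{supp}(x)$.

At $x=(1,1)$ each $e\in A$ is probed with probability $\frac34$, whatever $A$ is. So the scheme is $(1,\frac34)$-balanced in the sense of [1]. But for $f(S)=\min(|S|,1)$ its value is $\frac12$, while $c\,F(p\cdot x)=\frac9{16}$. Pruning cannot help, since $f$ is monotone.

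#### Using weakly monotone schemes

The next proof is that of [9], with pruning replaced by a sorting argument of the kind used in [7].

**Lemma 5.** *A weakly monotone $(b,c)$-balanced scheme satisfies $\mathbb Ef(S)\ge c\,F(p\cdot x)$ for every submodular $f\ge0$.*

*Proof.* Number the elements with $p_ex_e>0$ as $1,\dots,n$, so that $c_e=\mathbb P[e\in S]/(p_ex_e)$ is non-increasing. Put $F_e=\mathbb Ef(T\cap[e])\ge0$. Let $\psi_e(U)$ be the marginal value of $e$ with respect to $U\cap[e-1]$. It is non-increasing and $S\subseteq T$, so
$$f(S)\ge f(\emptyset)+\sum_e\mathbf 1_{e\in S}\,\psi_e(T-e).$$
Weak monotonicity now gives
$$\mathbb Ef(S)\ge F_0+\sum_ec_e(F_e-F_{e-1})=(1-c_1)F_0+\sum_{e<n}(c_e-c_{e+1})F_e+c_nF_n\ge cF_n.\qquad\square$$

By [1, Lemma 6], measured continuous greedy yields $x\in b\mathcal P$ with
$$F(p\cdot x)\ge(b\mathrm e^{-b}-o(1))\max_{x'\in\mathcal P}f^+(p\cdot x').$$
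Corollary 3 follows from Theorem 2(b) and Lemma 5 with $b=\ln(k+1)/k$.

The factor $b\mathrm e^{-b}$ cannot be raised above $1-\mathrm e^{-b}$, as shown by $f=\min(|S|,1)$ on $n\to\infty$ elements with $p_e=1/n$. Moreover,
$$\frac1{(1-\mathrm e^{-b})\gamma(bk)}\ge k\Big(1+\frac b2\Big)(1+\mathrm e^{-bk})\ge k+\frac{bk}2+k\mathrm e^{-bk}\ge k+\frac12\ln k.$$
With Theorem 2(a), this proves the limit stated after Corollary 3.

## 3 Lower bounds for intersections of partition matroids

#### The instance

Let $E=[r]^k$ and $N=r^k$. The $i$-th inner matroid allows one element for each value of the $i$-th coordinate. Two distinct elements *conflict* if they agree in some coordinate. Call this system $H$. A strategy on $H$ has all of $E$ as its input, so $T$ is simply the active set.

Let $H_K$ be obtained by replacing each element with $K$ parallel copies, each active with probability $1/(Kr^{k-1})$. These probabilities are the marginals of a uniformly random perfect matching, so $x=b\mathbf 1$ lies in $b\mathcal P$. The copies make the sample $R(x)$ uninformative, which gives the following reduction. Its proof is in Appendix A.

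**Lemma 6.** *Let $\rho=b/(r^{k-1}+b)$. Suppose that $H_K$ has a weakly monotone $(b,c)$-balanced scheme for infinitely many $K$. Then some strategy on $H$, with elements active with probability $\rho$, satisfies*
$$\mathbb P[e\text{ is probed}\mid T-e\subseteq U]\ge c\qquad\text{for all }e\text{ and all }U\subseteq E-e.\tag{1}$$
*If the schemes are monotone, then so is the strategy.*

It therefore suffices to bound $c$ for strategies on $H$. Any fixed larger value of $c$ is then impossible on $H_K$ for all large $K$.

#### Weakly monotone schemes

*Proof of Theorem 2(a).* As in [6], we look only at the neighbourhood of one element. Apply (1) with $U$ the set of elements that conflict with $e$.

Fix the coins of the strategy. List the elements in the order in which they are probed when every probe fails, and append the remaining elements arbitrarily. Given $T-e\subseteq U$, the first success at an element other than $e$ blocks $e$. So $e$ is probed only if all its predecessors in $U$ are inactive.

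Let $a_i(e)$ count the predecessors of $e$ that share its $i$-th coordinate. By inclusion–exclusion, $e$ has at least $\sum_ia_i(e)-\binom k2r^{k-2}$ predecessors in $U$. Taking expectations over the coins and using the AM–GM inequality,
$$c\le \mathrm e^{k^2/r}\,\mathbb E\exp\Big(-\rho\sum_ia_i(e)\Big)\le\mathrm e^{k^2/r}\,\frac1k\sum_i\mathbb E\,\mathrm e^{-k\rho a_i(e)}.$$
Now average over $e$. For every order, $a_i(e)$ is then uniform on $\{0,\dots,M-1\}$, where $M=r^{k-1}$. Hence
$$c\le\mathrm e^{k^2/r}\big(\gamma(k\rho M)+1/M\big),$$
which tends to $\gamma(bk)$ as $r\to\infty$. $\square$

#### A correlation inequality for monotone schemes

Suppose that a strategy probes $g$, then $h$, then $e$, where $h$ conflicts with both. Had $g$ been active, $h$ would never have been examined and could not have blocked $e$. A monotone strategy must cancel this benefit to $e$ without seeing $h$. We will show that such triples are too numerous for that.

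Let $\xi_g=\mathbf 1_{g\in T}$. Write $g\prec e$ if both elements are probed and $g$ comes first.

**Lemma 7.** *Consider a monotone strategy on $H$. Let $g\ne e$, and let $D\subseteq E\setminus\{g,e\}$ consist of elements that conflict with both $g$ and $e$. For a probed element $u$, let $\Phi_u$ indicate that no element of $D$ is probed before $u$. Then*
$$\rho\,\mathbb E\big[\mathbf 1_{g\prec e}(\Phi_g-\Phi_e)\big]\le\mathbb E\big[\mathbf 1_{g\prec e}\,\Phi_g\,(\rho-\xi_g)\big].$$

*Proof.* Let $J$ indicate that $e$ is probed and $\Phi_e=1$. With the same coins, the runs on the active sets $T$ and $(T\cup D)+e$ agree up to the first probe in $D+e$. The second run takes $e$ exactly when that probe is $e$. Thus
$$\mathbb E[J\mid T]=y_e\big((T\cup D)+e\big).$$
This is non-increasing in $T$, so $\mathbb E[J(\rho-\xi_g)]\ge0$.

The variable $J(1-\mathbf 1_{g\prec e})$ does not depend on $\xi_g$, so it contributes zero to this expectation. Therefore
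$$\mathbb E[\mathbf 1_{g\prec e}\,\Phi_e\,(\rho-\xi_g)]\ge0.$$
If $g\prec e$ and $\xi_g=1$, then no element of $D$ is probed after $g$, so $\Phi_e=\Phi_g$. Hence, whenever $g\prec e$,
$$\Phi_e(\rho-\xi_g)=\Phi_g(\rho-\xi_g)-\rho(\Phi_g-\Phi_e).\qquad\square$$

#### Counting ordered triples

Let $Q$ be the set of probed elements and $q=|Q|$. For $h\in Q$, let $d_i(h)$ count the elements of $Q$ that agree with $h$ in coordinate $i$. Let $d_{1j}(h)$ count those that agree with it in both coordinates $1$ and $j$. Both counts include $h$. Define
$$W=\sum_{j=2}^k\ \sum_{\substack{g\prec h\prec e\\ g_1=h_1,\ h_j=e_j}}\frac1{d_{1j}(h)}.$$

**Lemma 8.** *For every ordered set $Q\subseteq[r]^k$ with $q\ge128k^2r$, we have $W\ge2^{-15}k^{-3}\,q^2(q/N)^{1/(k-1)}$.*

*Proof.* Call $h\in Q$ *good* if the following hold for every coordinate $i$:

- $d_i(h)\ge q/(8kr)$;
- among the elements of $Q$ sharing its $i$-th coordinate, at least $d_i(h)/(16k)$ precede $h$ and at least that many follow it.

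The first condition fails for at most $q/8$ elements in total. A class that satisfies it has size $d\ge16k$, and at most $2\lceil d/(16k)\rceil\le d/(4k)$ of its members violate the second. So at least $5q/8$ elements are good.

Put $\Delta=8k(8N/q)^{1/(k-1)}$. Call a good $h$ *crowded* if $d_{1j}(h)>\Delta\,d_1(h)d_j(h)/q$ for all $j\ge2$. In that case $d_{1j}(h)>\Delta\,d_1(h)/(8kr)$. So once $h_1$ is fixed, each $h_j$ has at most $8kr/\Delta$ possible values. There are thus at most $r(8kr/\Delta)^{k-1}=q/8$ crowded elements.

At least $q/2$ good elements are not crowded. For some $j$, each of them contributes, as the middle of a triple, at least
$$\frac{d_1(h)\,d_j(h)}{(16k)^2\,d_{1j}(h)}\ge\frac q{256k^2\Delta}.$$
Since $\Delta\le64k(N/q)^{1/(k-1)}$, the claim follows. $\square$

For a random run, put $\alpha=2+\frac1{k-1}$ and $\bar q=(\mathbb E\,q^\alpha)^{1/\alpha}$. Then $\mathbb Eq\le\bar q$ and $\mathbb Eq^{3/2}\le\bar q^{3/2}$. The runs to which Lemma 8 does not apply contribute at most $(128k^2r)^\alpha$ to $\mathbb Eq^\alpha$. Hence
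$$\bar q\le256k^2r\qquad\text{or}\qquad\mathbb EW=\Omega\big(\bar q^{\,2}(\bar q/N)^{1/(k-1)}\big).\tag{2}$$

#### Analysis

*Proof of Theorem 1(a).* Take the monotone strategy of Lemma 6. By (1) with $U=E-e$, we have $c\le\bar q/N$.

**Choosing the sets $D$.** For $g\ne e$ and $j\ge2$, let
$$C=C^j_{g,e}=\{h\notin\{g,e\}:\ h_1=g_1,\ h_j=e_j\}.$$
Let $L=\lceil\log_2N\rceil+1$ and choose $\theta$ uniformly from $\{2^{-1},\dots,2^{-L}\}$. Independently of the run, put each element of $C$ into $D$ with probability $\theta$.

The probability that $D$ misses $\ell$ given elements of $C$ is $\omega(\ell)=\mathbb E(1-\theta)^\ell\in[0,1]$. For $1\le\ell\le N$, one value of $\theta$ lies in $(\frac1{4\ell},\frac1{2\ell}]$, so
$$\omega(\ell-1)-\omega(\ell)=\mathbb E\big[\theta(1-\theta)^{\ell-1}\big]\ge\frac1{8L\ell}.$$

Let $Q_u$ be the set of elements probed before $u$. If $g\prec e$, the average of $\Phi_g-\Phi_e$ over $D$ is
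$$\omega(|C\cap Q_g|)-\omega(|C\cap Q_e|)\ \ge\sum_{h\in C:\ g\prec h\prec e}\frac1{8L\,d_{1j}(h)},$$
by telescoping. Average Lemma 7 over $D$ and sum over $g$, $e$ and $j$. This gives
$$\frac\rho{8L}\,\mathbb EW\le\mathbb E\sum_{j=2}^k\sum_{e\in Q}Z_{e,j},\qquad\text{where}\quad Z_{e,j}=\sum_{g\prec e}\omega\big(|C^j_{g,e}\cap Q_g|\big)(\rho-\xi_g).\tag{3}$$

**The martingale bound.** Fix $e$ and $j$. Let $Z_{e,j}(t)$ be the same sum taken over the first $t$ probes $g$, frozen once $e$ is chosen or the strategy halts. The weight $w\in[0,1]$ of each term is determined before $\xi_g$ is revealed. For $\lambda\ge0$, conditionally on the past,
$$\mathbb E\,\mathrm e^{\lambda w(\rho-\xi_g)}\le\exp\big(\rho(\lambda w-1+\mathrm e^{-\lambda w})\big)\le\mathrm e^{\rho\lambda^2/2}.$$
Markov's inequality then gives $\mathbb P[Z_{e,j}(t)>\sqrt{10\rho t\ln N}]\le N^{-5}$.

Take a union bound over $e$, $j$ and $t\le N$. Outside an event of probability at most $kN^{-3}$, every term $Z_{e,j}$ in (3) is at most $\sqrt{10\rho q\ln N}$. Each term is always at most $\rho N$. So (3) implies
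$$\frac\rho{8L}\,\mathbb EW\le k\sqrt{10\rho\ln N}\ \bar q^{\,3/2}+k^2\rho/N.\tag{4}$$

**Conclusion.** In the first case of (2), $c\le\bar q/N=O(1/r)$, which is within the claimed bound. In the second case, (2) and (4) give
$$(\bar q/N)^{\frac12+\frac1{k-1}}=O\Big(\frac{\log^{3/2}r}{\sqrt{\rho N}}\Big).$$
The exponent on the left is $\frac{k+1}{2(k-1)}$, and $\rho N\ge br/2$. Since $c\le\bar q/N$, the bound follows. $\square$

*Proof of Theorem 1(c).* Use $H$ itself, with $p_e=\rho_0=r^{1-k}$ and $x=\mathbf 1$.

Consider a deterministic monotone strategy. Suppose that its run on $T$ has $g\prec h\prec e$, where $h$ conflicts with both $g$ and $e$. Then $g\notin T$. We claim that $e$ is not probed on $T+g$. Otherwise it would also be probed on $T+g+h$, since $h$ is never examined in either run. But $e$ is not probed on $T+h$, which contradicts monotonicity. So $g$ is pivotal for the decreasing event that $e$ is probed.

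Each pair $(g,e)$ contributes at most $k$ to $W$. Hence there are at least $W/k$ pivotal pairs.

Now take a mixture of such strategies, and let $\mu(\rho)=\mathbb Eq$ when elements are active with probability $\rho$. Russo's formula gives $-\mu'(\rho)\ge\mathbb EW/k$. Choose $\rho\in(0,\rho_0]$ that maximizes $\rho\mu(\rho)$. At this point $-\rho\mu'(\rho)\le\mu(\rho)$, so $\rho\,\mathbb EW\le k\bar q$.

By (2), either $\bar q=O(r)$ or $\bar q/N=O((\rho N)^{-(k-1)/k})$. Since $\rho N\le r$, both cases give $\rho\bar q=O(r^{1/k})$. Finally, $cr\le\rho_0\mu(\rho_0)\le\rho\mu(\rho)\le\rho\bar q$. $\square$

## 4 Schemes for intersections of matroids

We first prove Theorem 2(b). The scheme uses the controllers of [3] and the Poisson copies of [6]. We add spontaneous deaths, so that every survival probability is known exactly.

Discard the elements with $p_ex_e=0$. Assume for now that there is an outer matroid or that $p\equiv1$.

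#### Matroid properties

We use the standard exchange lemma [3, Lemma 2.2]. For independent sets $B,B'$ there is a map $\phi[B,B']:B\to B'\cup\{\bot\}$ with three properties:

- it is the identity on $B\cap B'$;
- every element of $B'$ has at most one preimage;
- for $g\in B\setminus B'$, the set $B'-\phi[B,B'](g)+g$ is independent, where removing $\bot$ has no effect.

Fix one such map for each pair of sets in each matroid.

#### Preprocessing

For matroid $i$, let $z^i=x$ if it is outer and $z^i=p\cdot x$ if it is inner. Write $z^i=b\sum_l\beta^i_l\mathbf 1_{B^i_l}$, with independent sets $B^i_l$ and weights $\beta^i_l\ge0$ that sum to 1.

A *ticket* of $e$ is a tuple $\tau=(e;l_1,\dots,l_k)$ with $e\in B^i_{l_i}$ for all $i$. Its rate is
$$\lambda_\tau=x_e\prod_i\frac{b\beta^i_{l_i}}{z^i_e}.$$
The rates of the tickets of $e$ sum to $x_e$.

We want the tickets to ring as independent Poisson processes on $[0,1]$ with these rates. For each $e\in A$, with probability $(1-\mathrm e^{-x_e})/x_e$, draw the rings of its tickets conditioned on there being at least one. Otherwise, and for $e\notin A$, draw none. For $A=R(x)$ this gives the desired law.

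#### Random selection procedure

All tickets start *live*. When a live ticket $(g;l_1,\dots,l_k)$ rings, probe $g$. Then update every outer matroid, and also every inner matroid if $g$ is active. To update matroid $i$, replace each set $B^i_l$ that does not contain $g$ by
$$B^i_l-\phi[B^i_{l_i},B^i_l](g)+g.$$
A ticket dies when its element is probed or leaves one of the ticket's $k$ sets.

Let $\eta_\tau$ be the rate at which these events kill a live ticket $\tau$ in the current state. It is the sum, over live tickets $\sigma$, of $\lambda_\sigma$ times the probability that a ring of $\sigma$ kills $\tau$. We show below that $\eta_\tau\le bk$. Each live ticket also dies *spontaneously* at rate $bk-\eta_\tau$.

#### Analysis

**Feasibility.** Every set $B^i_l$ stays independent. It contains all probed elements if matroid $i$ is outer, and all of $S$ if it is inner, because the exchange maps fix common elements. So the element of a live ticket may legally be probed.

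**Balance.** Let $\tau=(e;l'_1,\dots,l'_k)$ be live. A ring of $(g;l_1,\dots,l_k)$ kills $\tau$ only if some updated matroid $i$ has $\phi[B^i_{l_i},B^i_{l'_i}](g)=e$. This includes the case $g=e$, since by our assumption every probe updates some matroid.

For fixed $i$ and $l_i$ there is at most one such $g$. Its rings with this value of $l_i$ update matroid $i$ at rate at most $b\beta^i_{l_i}$. Summing over $l_i$ and $i$ gives $\eta_\tau\le bk$.

Hence every ticket is live at time $t$ with probability exactly $\mathrm e^{-bkt}$, and
$$\mathbb P[e\in S]=p_ex_e\int_0^1\mathrm e^{-bkt}\,dt=p_ex_e\,\gamma(bk).$$

**Weak monotonicity.** Let $\mathcal F_t$ record all rings, probe outcomes and spontaneous deaths up to time $t$, but not the set $R(x)$. Given $\mathcal F_t$, the events $g\in T$ are independent. Their probabilities $\pi_g$ are:

- $0$ or $1$, if $g$ has been probed;
- $p_g$, if $g$ has rung but has not been probed;
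- at most $p_g$, otherwise.

Fix $e$ and a non-increasing $\psi$. The martingale $\Psi_t=\mathbb E[\psi(T-e)\mid\mathcal F_t]$ is a multilinear, non-increasing function of $(\pi_g)_{g\ne e}$.

Let $Y^\tau_t$ indicate that a ticket $\tau$ of $e$ is live. Then $X_t=\mathrm e^{bkt}Y^\tau_t$ is a martingale too. Both martingales are bounded and of finite variation, so
$$\mathbb E[X_t\Psi_t]=\Psi_0+\mathbb E\sum_{s\le t}(X_s-X_{s-})(\Psi_s-\Psi_{s-}).$$

The only jump of $X$ is the downward one at the death of $\tau$. A spontaneous death or a probe of $e$ leaves $\Psi$ unchanged. If the ring of a live ticket of $g\ne e$ can kill $\tau$, it does so either exactly when $g$ is active, or for both outcomes. In the first case $\pi_g$ jumps to 1. In the second it jumps to a value with mean $p_g\ge\pi_g$. In both cases the expected jump of $\Psi$, given that this ring kills $\tau$, is non-positive.

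The last sum therefore has non-negative expectation, and $\mathbb E[Y^\tau_t\Psi_t]\ge\mathrm e^{-bkt}\Psi_0$. Summing over the tickets of $e$,
$$\mathbb E[\mathbf 1_{e\in S}\,\psi(T-e)]=p_e\sum_\tau\lambda_\tau\int_0^1\mathbb E[Y^\tau_t\Psi_t]\,dt\ \ge\ p_ex_e\,\gamma(bk)\,\Psi_0.$$
The right side equals $\mathbb P[e\in S]\cdot\mathbb E\psi(T-e)$, as required.

**No outer matroid.** Run the scheme above for the vector $p\cdot x$, with all probabilities equal to 1, on the set of active elements of $A$. This can be done by probing. Draw rings for every $e\in A$ as if it were active, and probe $e$ at the first ring of one of its live tickets. If $e$ is inactive, leave the state unchanged and ignore its later rings. Rings of dead tickets have no effect, so $(S,T)$ has the law analysed above. This proves Theorem 2(b). $\square$

#### A monotone scheme for transversal matroids

*Proof of Theorem 1(b).* Represent the matroids by bipartite graphs between $E$ and disjoint sets $V_1,\dots,V_k$. The $i$-th graph has a fractional matching with $\sum_vz^i_{e,v}=p_ex_e$ and $\sum_ez^i_{e,v}\le b$. Each element $e$ independently picks a vertex $v\in V_i$ with probability $z^i_{e,v}/(p_ex_e)$, for every $i$.

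Colour the vertices independently and uniformly with $m=\lceil r^{1/k}\rceil$ colours. Keep an element if its $k$ vertices have the same colour. In each colour, probe the kept elements of $A$ in uniformly random order until the first success. Elements of different colours use different vertices, so this is feasible. For fixed coins, the solution consists of the first kept element of $T$ in each colour, which is a monotone rule.

An element $e$ is kept with probability $m^{1-k}$. Condition on this event. In expectation, at most $bk$ other elements of $T$ share a vertex with $e$, and at most $br/m^k\le1$ further ones are kept in its colour. By Jensen's inequality, $e$ precedes all of them with probability at least $1/(k+2)$. Hence $c\ge m^{1-k}/(k+2)$. $\square$

## A Omitted proofs

*Proof of Lemma 6.* Fix $K$, put $p=1/(Kr^{k-1})$, and take the scheme for $H_K$ at $x=b\mathbf 1$. Let $y^K$ denote its conditional selection probabilities.

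For each $e\in E$ choose a uniformly random copy $\tilde e$, and write $\tilde U=\{\tilde e:e\in U\}$. For $e\in U$ define
$$u^K_e(U)=\mathbb E\,y^K_{\tilde e}(\tilde U).$$
If the scheme is monotone, then $u_e^K$ is non-increasing.

Let $R_0$ contain each copy independently with probability $x'=b(1-p)/(1-bp)$. Given that the active sampled copies are exactly $\tilde U$, the input of the scheme has the law of $R_0\cup\tilde U$.

Define a strategy on $H$ by running the scheme on the input $R_0\cup\tilde E$. A probe of $\tilde e$ is answered by probing $e$, and every other copy is reported inactive. On an active set $U$, this differs from the experiment defining $u^K_e(U)$ in one way: for each element outside $U$, one uniformly random inactive copy is added to the input.

For one element, this addition multiplies the probability of each set $X$ of its copies by $|X|/(Kx')$. The resulting total variation distance is $O((Kx')^{-1/2})$, and $x'\to b>0$. So the strategy takes $e$ with probability $u^K_e(U)+o(1)$ as $K\to\infty$.

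Next fix $U\subseteq E-e$ and a copy $\tilde e$. Let $\psi$ indicate that the active sampled copies other than $\tilde e$ are copies of distinct elements of $U$. This function is non-increasing. By weak monotonicity, $\tilde e$ is taken with probability at least $c$, given that it is sampled and active and that $\psi=1$.

Under this conditioning, each element of $U$ independently has one uniformly random active sampled copy with probability
$$\rho_K=\frac{Kbp}{1-bp+Kbp}\longrightarrow\rho,$$
and has none otherwise. Averaging over $\tilde e$ gives $\mathbb E\,u^K_e(U'+e)\ge c$, where $U'$ contains each element of $U$ independently with probability $\rho_K$.

Strategies on $H$ are mixtures of finitely many decision trees, so a subsequence of our strategies converges. Whether $e$ is probed does not depend on its own state. The limit therefore satisfies (1), and it is monotone if the schemes are. $\square$

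## B Stochastic $k$-set packing

#### The example

Take $k$ rows of capacity 1 and, for each row $j$, $m>k$ columns of type $j$. Such a column has size $(1,\dots,1)$ with probability $m^{-2}$. It has the $j$-th unit vector as its size with probability $m^{-1}-km^{-2}$, and size zero otherwise. Its profit is 1 if its size is non-zero, and 0 otherwise.

The point $x=\mathbf 1$ is feasible for the LP, and its value tends to $k$ as $m\to\infty$. Every column can occupy every row, so a strategy must stop after the first non-zero size. Its value is at most $1-(1-1/m)^{km}$, which tends to $1-\mathrm e^{-k}$.

#### The rounding

We use exponential attenuation, as in [5, 12]. Let $x$ be feasible for the LP, and split row $j$ into $\kappa_j$ slots. Each column $e$ draws a uniform time $t_e\in[0,1]$ and a uniform slot in each row of $C_e$. It becomes a *candidate* with probability $x_e\mathrm e^{-\lambda_et_e}$, where $\lambda_e=x_e\sum_jp_e^j/\kappa_j$.

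Scan the candidates in order of time. Probe a candidate if none of its slots is marked, and otherwise draw a simulated size for it. In both cases, mark its slots in the rows where the size is 1. Every real unit of size marks a previously unmarked slot, so all probes are legal. Real and simulated sizes have the same law, so different columns place their marks independently.

Fix $e$, its slots and its time $t_e=t$. Put $\mu_g=x_g\sum_{j\in C_e}p_g^j/\kappa_j$. Then $\mu_g\le\lambda_g$, $\mu_e=\lambda_e$ and $\sum_g\mu_g\le k$. By a union bound over rows, a column $g\ne e$ marks a slot of $e$ before time $t$ with probability at most
$$\mu_g\int_0^t\mathrm e^{-\lambda_gs}\,ds\le1-\mathrm e^{-\mu_gt}.$$
Therefore
$$\mathbb P[e\text{ is probed}]\ge x_e\int_0^1\prod_g\mathrm e^{-\mu_gt}\,dt\ge x_e\,\gamma(k).$$
The decision to probe $e$ is independent of its outcome. So the strategy earns at least $\gamma(k)$ times the LP value, which completes the proof of Theorem 4. $\square$
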